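\documentclass[a4paper,12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{axiom}{Axiom}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\LL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\more}{\trianglerighteq}

\title{A short proof of a corrected representation theorem\\ for robust Bayesian persuasion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kitano and Yanagita state that six axioms give a sender who faces a Bayesian receiver a robust Bayesian persuasion representation. We give a short proof of this representation, apart from its clause that the null information structure does not leak. The proof tests the axioms on one menu with a dominated act, and shows that the worst case can be taken over all more informative structures. The remaining clause does not follow from the axioms. With at least two states, it can be met if and only if sender and receiver share a prior, and the axioms allow their priors to differ.
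\end{abstract}

{\bf Keywords:} Bayesian persuasion; Information leakage; Blackwell order

{\bf JEL classification:} D81, D83

\section{Introduction}

\subsection{Motivation}

A sender who releases information often cannot stop her audience from learning more. This concern is absent from the persuasion model of \citet{KG}, and \citet[henceforth KY]{KY} ask which choices reveal it. Their sender ranks pairs $(A,\sigma)$, where $A$ is a menu offered to a Bayesian receiver and $\sigma$ is an information structure. Their main result, Theorem~1, states that under six axioms she evaluates $(A,\sigma)$ by the worst case over a set $\LL(\sigma)$ of more informative structures. The representation also requires $\LL(o)=\{o\}$, where $o$ is the null structure.

This paper gives a simpler proof. The theorem cannot be proved exactly as printed, because the clause $\LL(o)=\{o\}$ does not follow from the axioms. We prove everything else in it, and we prove that clause in every case in which it is true.

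\begin{enumerate}
\item Theorem~\ref{thm:main} obtains the representation without the clause from transitivity and four of the six axioms. It identifies $\LL$ explicitly and shows that the worst case is attained. It also shows that the clause can be added exactly when the sender, if she gives no information, is indifferent to deleting the acts that the receiver would reject at his prior.
\item Theorem~\ref{thm:class} lists all preferences that satisfy the six axioms when there are at least two states. Those with a common prior have the full representation of KY. The others are counterexamples to the printed statement.
\end{enumerate}

The proof of Theorem~\ref{thm:main} does not use Theorem~\ref{thm:class}. Its only outside ingredient is the expected utility theorem of \citet{AA}, which KY use as well.

\subsection{Model overview}

Let $W(A,\pi)$ be the sender's expected payoff when the receiver observes $\pi$, chooses from $A$, and breaks ties against her. The central axiom of KY, \textit{menu-independent leakage}, says that if some $\pi$ more informative than $\sigma$ accounts for the value of $\sigma$ at one menu, then $W(\cdot,\pi)$ bounds the value of $\sigma$ from above at other menus.

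KY construct such a $\pi$ for each menu and collect the results. We instead take a single menu at which the receiver always chooses the same act. There, \emph{every} $\pi$ accounts for the value of $\sigma$, so every more informative $\pi$ supplies an upper bound. Their \textit{betweenness} axiom says that one of these is also a lower bound. Hence the value of $(A,\sigma)$ is the minimum of $W(A,\pi)$ over all $\pi$ more informative than $\sigma$.

\subsection{Related literature}

The closest work is KY, from which we take the setting, the axioms and the statement to be proved. We know of no other proof of their theorem. Their framework builds on \citet{Jakobsen}, who axiomatizes persuasion through preferences over information structures and uses the induced acts defined below. \citet{HOT} axiomatize persuasion through preferences over menus.

The functional form in Theorem~\ref{thm:main} is not new. It is the worst-case criterion of \citet{DP}, in which Nature supplies additional information and selects the receiver's response. \citet{KYb} apply it to an agent who anticipates her own later information acquisition. Our observation is that the axioms of KY already force this criterion.

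Our counterexample rests on the familiar fact that information can be harmful when the decision maker and the evaluator hold different beliefs; see \citet{MS}, and \citet{AC} for persuasion with heterogeneous priors. \citet{Jakobsen} characterizes common priors and common utilities by the sender's attitude to information, and Theorem~\ref{thm:class} is in that spirit.

\section{Model}

This section recalls the setting of KY and separates the two conditions in their representation.

\subsection{Setting}

The set $\Omega$ of states and the set $X$ of outcomes are finite. An \textit{act} $f$ assigns a lottery $f_\omega\in\Delta(X)$ to each state, and a \textit{menu} is a nonempty finite set of acts. Acts are mixed state by state, and $\alpha A+(1-\alpha)B=\{\alpha f+(1-\alpha)g: f\in A,\ g\in B\}$. We treat lotteries as constant acts and acts as singleton menus.

A \textit{signal} is a nonzero vector $s\in[0,1]^\Omega$. An \textit{information structure} is a matrix whose finitely many columns are signals that add up to $\one=(1,\dots,1)$. We write $s\in\sigma$ for a column of $\sigma$, counting repeated columns separately. The null structure $o$ has the single column $\one$. We write $\pi\more\sigma$ if $\sigma=\pi M$ for a row-stochastic matrix $M$. In particular, $\pi\more o$ for all $\pi$.

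The sender (she) has a preference $\succsim$ over pairs $(A,\sigma)$. As in KY, the receiver (he) is Bayesian throughout. He has a non-constant mixture-linear utility $u$ and a full-support prior $\mu$, and after signal $s$ his choices from $A$ are
\[
c^s(A)=\operatorname*{arg\,max}_{f\in A}R(f,s),
\qquad\text{where}\quad
R(f,s)=\sum_{\omega}\mu_\omega s_\omega u(f_\omega).
\]
His optimal plans under $\pi$ induce the menu
\[
c^\pi(A)=\Big\{\Big(\sum_{s\in\pi}s_\omega f^s_\omega\Big)_{\omega\in\Omega} : f^s\in c^s(A)\text{ for each }s\in\pi\Big\}.
\]
We abbreviate the pair $(c^\pi(A),o)$ to $[A,\pi]$.

\subsection{Robust Bayesian persuasion representations}

Given a non-constant mixture-linear $v:\Delta(X)\to\mathbb{R}$ and a full-support prior $\nu$, put $U(f,s)=\sum_\omega\nu_\omega s_\omega v(f_\omega)$, $U(f)=U(f,\one)$, and
\begin{equation}\label{eq:W}
W(A,\pi)=\sum_{s\in\pi}\min_{f\in c^s(A)}U(f,s)=\min_{f\in c^\pi(A)}U(f).
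\end{equation}
The two expressions agree because a plan has value $\sum_{s}U(f^s,s)$ and its components are chosen independently.

\begin{definition}
A \textbf{leakage representation} of $\succsim$ is a utility function of the form
\[
V(A,\sigma)=\inf_{\pi\in\LL(\sigma)}W(A,\pi),
\qquad\text{where}\quad \LL(\sigma)\subseteq\{\pi:\pi\more\sigma\}\text{ for all }\sigma.
\]
It is a \textbf{robust Bayesian persuasion representation} if, in addition, $\LL(o)=\{o\}$.
\end{definition}

The second notion is Definition~1 of KY. The largest possible choice of $\LL$ gives
\[
V^*(A,\sigma)=\inf_{\pi\more\sigma}W(A,\pi).
\]

\section{Examples}

The first example drives the proof. The second shows what goes wrong at $o$.

\subsection{A dominated act}\label{sec:dom}

Suppose $|\Omega|\ge2$, and take lotteries $p,q$ with $u(p)>u(q)$. Let $g$ give $q$ in one state and $\frac12p+\frac12q$ in all others, and set $D=\{p,g\}$. The receiver strictly prefers $p$ to $g$ after every signal. Thus $D$ has two elements, one of them non-constant, and yet
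\[
c^\pi(D)=\{p\}\quad\text{for every }\pi.
\]

\subsection{Heterogeneous priors}\label{sec:counter}

Let there be two states and two outcomes. Identify a lottery with the probability of the first outcome, and let both $u$ and $v$ equal that probability. Take $\mu=(\frac12,\frac12)$ and $\nu=(\frac34,\frac14)$, and let $V^*$ define the sender's preference. Theorem~\ref{thm:class} shows that this preference satisfies all six axioms.

Consider $A=\{f,g\}$ with $f=(1,0)$ and $g=(0,\frac12)$. Without information the receiver chooses $f$, so $c^o(A)=\{f\}$. Let $\pi$ have columns $(\frac34,0)$ and $(\frac14,1)$. He chooses $f$ after the first and $g$ after the second, and therefore
\[
V^*(A,o)\le W(A,\pi)=\tfrac{9}{16}+\tfrac18<\tfrac34=V^*(f,o).
\]
Any representation with $\LL(o)=\{o\}$, whatever its utility and prior, assigns the same value to $(A,o)$ and $(f,o)$. So this sender has no robust Bayesian persuasion representation.

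\section{Axiomatic characterization}

We first state the axioms and the representation theorem, and then examine the clause $\LL(o)=\{o\}$.

\subsection{Sender's preference}

The following are Axioms 1--6 of KY, in our notation.

\begin{axiom}[Basic rationality]\label{ax:br}
$\succsim$ is a weak order. For all $A,B,C$ and $\sigma$, the set of $\alpha\in[0,1]$ with $(\alpha A+(1-\alpha)B,\sigma)\succsim(C,\sigma)$ is closed, and so is the set with the reverse ranking.
\end{axiom}

\begin{axiom}[SEU with no information]\label{ax:seu}
On the pairs $(f,o)$ with $f$ an act, $\succsim$ is a non-trivial weak order satisfying independence, mixture continuity and monotonicity. Monotonicity includes its strict form: a statewise improvement that is strict in some state is strictly preferred.
\end{axiom}

The theorem of \citet{AA} states that under these conditions the ranking of the pairs $(f,o)$ is represented by $U(f)=\sum_\omega\nu_\omega v(f_\omega)$, with $v$ non-constant and mixture-linear and $\nu$ a unique probability. Strict monotonicity gives $\nu$ full support. We call $v$ and $\nu$ the sender's utility and prior.

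\begin{axiom}[Lottery invariance]\label{ax:li}
$(l,\sigma)\sim(l,o)$ for all lotteries $l$ and all $\sigma$.
\end{axiom}

\begin{axiom}[Sender pessimism]\label{ax:sp}
For all $A$ and $\pi$, every $f\in c^\pi(A)$ satisfies $(f,o)\succsim[A,\pi]$, with indifference for at least one such $f$.
\end{axiom}

\begin{axiom}[Betweenness]\label{ax:bt}
For all $A$ and $\sigma$, there are $\sigma',\sigma''\more\sigma$ with $[A,\sigma']\succsim(A,\sigma)\succsim[A,\sigma'']$.
\end{axiom}

KY call a menu \textit{essential} if it is neither a singleton nor a set of lotteries. The menu $D$ of Section~\ref{sec:dom} is essential.

\begin{axiom}[Menu-independent leakage]\label{ax:mil}
If $A$ and $B$ are essential, $\pi\more\sigma$, and $(A,\sigma)\sim[A,\pi]$, then $[B,\pi]\succsim(B,\sigma)$.
\end{axiom}

\begin{theorem}\label{thm:main}
Let $\succsim$ be transitive and satisfy Axioms \ref{ax:seu}, \ref{ax:sp}, \ref{ax:bt} and \ref{ax:mil}.
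\begin{enumerate}
\item[(a)] $\succsim$ has the leakage representation $V^*$, formed with the sender's utility and prior. The infimum in $V^*$ is attained.
\item[(b)] $\succsim$ has a robust Bayesian persuasion representation if and only if
\begin{equation}\label{eq:N}
(A,o)\sim(c^o(A),o)\quad\text{for every menu }A. \tag{N}
\end{equation}
In that case one can take $\LL(o)=\{o\}$ and $\LL(\sigma)=\{\pi:\pi\more\sigma\}$ for $\sigma\ne o$.
\end{enumerate}
\end{theorem}

The proof is in the \hyperref[app]{Appendix}. Condition \eqref{eq:N} is necessary for the conclusion of KY, so no weaker additional hypothesis would restore their theorem.

\subsection{The null information structure}

\textit{Sender pessimism} determines the value of $(A,o)$ when the receiver is indifferent among all acts of $A$ at his prior, whereas \eqref{eq:N} concerns all menus. The next result measures the gap.

\begin{theorem}\label{thm:class}
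Let $|\Omega|\ge2$. A preference satisfies Axioms \ref{ax:br}--\ref{ax:mil} if and only if it is represented by $V^*$ with $v=u$ and a full-support prior $\nu$ such that $\nu_\omega/\mu_\omega$ takes the same value in all states but at most one. Such a preference satisfies \eqref{eq:N} if and only if $\nu=\mu$.
\end{theorem}

The proof is in the \hyperref[app]{Appendix}. With two states every full-support $\nu$ qualifies, which covers Section~\ref{sec:counter}. With any $|\Omega|\ge2$, averaging $\mu$ with a point mass gives a qualifying $\nu\ne\mu$. The two theorems therefore settle the status of the printed statement.\footnote{With one state, $c^\pi(A)=c^o(A)$ up to mixtures of its elements, so $W(A,\cdot)$ is constant. Then \eqref{eq:N} follows from \eqref{eq:flat} in the Appendix, and the printed statement holds.}

\begin{corollary}
Let $|\Omega|\ge2$. Under Axioms \ref{ax:br}--\ref{ax:mil}, a robust Bayesian persuasion representation exists if and only if the sender's prior equals the receiver's. For every Bayesian receiver, some preference satisfies these axioms and has no such representation.
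\end{corollary}

When $v=u$ and $\nu=\mu$, more information never lowers $W$ \citep{Blackwell}, so $V^*=W$. Hence a sender who satisfies both the axioms and the conclusion of KY is never harmed by leakage.

\section{Discussion}

\subsection{Comparison with the original proof}

KY proceed through five lemmas. Step~1 of our proof reproves the content of their Lemmas 2 and 3. They then obtain a lottery equivalent for each $(A,\sigma)$ by continuity, mix two information structures to match its value, select one such mixture per menu, and show by contradiction that the selected structures form a suitable $\LL(\sigma)$. The menu $D$ replaces all four operations, which is why Theorem~\ref{thm:main} needs neither \textit{lottery invariance} nor the continuity in Axiom~\ref{ax:br}. Their last lemma, like our Theorem~\ref{thm:main}(a), concerns a leakage representation. It does not check that $\LL(o)=\{o\}$.

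\subsection{A narrower class of essential menus}

KY introduce essential menus to set aside those on which information has no effect, so one may wish to exclude $D$ as well. Call $A$ \textit{flat} if the pairs $[A,\pi]$, as $\pi$ varies, are all indifferent. The representation survives if Axiom~\ref{ax:mil} is confined to menus that are not flat, although we then do not claim that $\LL$ is the largest possible.

\begin{proposition}\label{prop:narrow}
Suppose that Axioms \ref{ax:br}--\ref{ax:bt} hold, and that Axiom~\ref{ax:mil} holds with ``not flat'' in place of ``essential''. Then $\succsim$ has a leakage representation with
\[
\LL(\sigma)=\{\pi\more\sigma:[B,\pi]\succsim(B,\sigma)\text{ for every menu }B\}.
\]
It has a robust Bayesian persuasion representation if and only if \eqref{eq:N} holds.
\end{proposition}

The proof is in the \hyperref[app]{Appendix}. It retains the mixing argument of KY, and $\LL$ is essentially their maximal mapping. The preference in Section~\ref{sec:counter} also satisfies these weaker hypotheses, so narrowing the class of menus does not remove the need for \eqref{eq:N}.

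\section*{Appendix}\phantomsection\label{app}

\subsection*{Proof of Theorem \ref{thm:main}}

\textit{Step 1.} Take $U$ from Axiom~\ref{ax:seu}. By \textit{sender pessimism}, $[A,\pi]\sim(g,o)$ for some $g\in c^\pi(A)$, and $(f,o)\succsim(g,o)$ for all $f\in c^\pi(A)$. So $U(g)=W(A,\pi)$ by \eqref{eq:W}, and
\begin{equation}\label{eq:rank}
[A,\pi]\succsim[B,\pi']\iff W(A,\pi)\ge W(B,\pi').
\end{equation}

\textit{Step 2.} We claim that
\begin{equation}\label{eq:upper}
[A,\pi]\succsim(A,\sigma)\quad\text{for all }A\text{ and all }\pi\more\sigma.
\end{equation}
By \eqref{eq:rank} and \textit{betweenness},
\begin{equation}\label{eq:flat}
\text{if $W(A,\cdot)$ is constant, then }(A,\sigma)\sim[A,\pi]\text{ for all $\sigma$ and $\pi$.}
\end{equation}
This proves the claim when $A$ is not essential. Indeed, $W(\{f\},\pi)=U(f)$, and for a set $A$ of lotteries $W(A,\pi)$ is the least value of $v$ among the maximizers of $u$ in $A$.

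If $A$ is essential, then $|\Omega|\ge2$, and we may form the essential menu $D$ of Section~\ref{sec:dom}. Since $W(D,\cdot)$ is constant, \eqref{eq:flat} gives $(D,\sigma)\sim[D,\pi]$. \textit{Menu-independent leakage} now gives $[A,\pi]\succsim(A,\sigma)$.

\medskip
\textit{Step 3.} \textit{Betweenness} provides $\pi_0\more\sigma$ with $(A,\sigma)\succsim[A,\pi_0]$. Together with \eqref{eq:upper},
\[
[A,\pi]\succsim(A,\sigma)\sim[A,\pi_0]\quad\text{for all }\pi\more\sigma.
\]
By \eqref{eq:rank}, $W(A,\pi_0)=V^*(A,\sigma)$. Each pair $(A,\sigma)$ is thus indifferent to a pair $[A,\pi_0]$ whose value in \eqref{eq:rank} is $V^*(A,\sigma)$. This proves (a).

\medskip
For (b), if \eqref{eq:N} holds, Step~3 at $\sigma=o$ gives $[A,o]\sim(A,o)\sim[A,\pi_0]$. Hence $V^*(A,o)=W(A,o)$, and replacing $\LL(o)$ by $\{o\}$ changes no value. Conversely, any representation with $\LL(o)=\{o\}$ gives $(A,o)$ and $(c^o(A),o)$ the same value, because $c^o(c^o(A))=c^o(A)$. \qed

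\subsection*{Proof of Theorem \ref{thm:class}}

Call a menu $C$ \textit{tied} if $c^o(C)=C$. Every $c^\pi(A)$ is tied, since each of its elements $f$ has $R(f,\one)=\sum_{s\in\pi}\max_{g\in A}R(g,s)$.

\paragraph{Sufficiency.} Let $v=u$, and let $\nu_\omega=\rho\mu_\omega$ for all $\omega\ne\omega_0$, where $\rho>0$. Both priors sum to one, so
\begin{equation}\label{eq:split}
U(f,s)=\rho R(f,s)+(1-\rho)s_{\omega_0}u(f_{\omega_0}).
\end{equation}
Let $C$ be tied, and let $g$ minimize $U$ on $C$. As $R(\cdot,\one)$ is constant on $C$, the act $g$ also minimizes $(1-\rho)u(f_{\omega_0})$ over $f\in C$. For $f\in c^s(C)$, both terms of \eqref{eq:split} are therefore at least as large at $f$ as at $g$. Summing over signals gives $W(C,\pi)\ge U(g)=W(C,o)$ for every $\pi$, and so $V^*(C,o)=U(g)$. Taking $C=c^\pi(A)$, we obtain
\begin{equation}\label{eq:value}
V^*(c^\pi(A),o)=W(A,\pi).
\end{equation}

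Next we show that the infimum in $V^*(A,\sigma)$ is attained, using the standard reduction to action recommendations \citep{KG}. Let $K$ be the compact set of families $y=(y^{s,f})_{s\in\sigma,f\in A}$ of vectors in $[0,1]^\Omega$ such that
\[
\sum_{f\in A}y^{s,f}=s
\quad\text{and}\quad
R(f,y^{s,f})\ge R(g,y^{s,f})
\qquad\text{for all }s\in\sigma\text{ and }f,g\in A.
\]
Put $J(y)=\sum_{s,f}U(f,y^{s,f})$. Given $\pi$ with $\sigma=\pi M$, pick for each $t\in\pi$ an act $f^t$ that minimizes $U(\cdot,t)$ on $c^t(A)$. Then $y^{s,f}=\sum_{t:f^t=f}M_{ts}\,t$ defines a point of $K$ with $J(y)=W(A,\pi)$. Conversely, the nonzero vectors of any $y\in K$ form a structure $\pi_y\more\sigma$ with $W(A,\pi_y)\le J(y)$. If $y$ minimizes the linear function $J$ on $K$, then $\pi_y$ attains the infimum.

We can now check the axioms. Axioms \ref{ax:seu} and \ref{ax:li} hold because $V^*(f,\sigma)=U(f)$. Axiom~\ref{ax:sp} follows from \eqref{eq:W} and \eqref{eq:value}. By \eqref{eq:value}, Axiom~\ref{ax:bt} holds with $\sigma'=\sigma''$ a minimizer, and Axiom~\ref{ax:mil} holds because $W(B,\pi)\ge V^*(B,\sigma)$ whenever $\pi\more\sigma$. Finally, $c^s(\alpha A+(1-\alpha)B)=\alpha c^s(A)+(1-\alpha)c^s(B)$, so
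\[
W(\alpha A+(1-\alpha)B,\pi)=\alpha W(A,\pi)+(1-\alpha)W(B,\pi).
\]
These affine functions of $\alpha$ have slopes at most $2\max|u|$ in absolute value. Their infimum over $\pi\more\sigma$ is therefore continuous in $\alpha$, which gives Axiom~\ref{ax:br}.

\paragraph{Necessity.} Assume the axioms, so that $V^*$ represents $\succsim$ by Theorem~\ref{thm:main}. If $C$ is tied, then $(C,o)=[C,o]$, and \eqref{eq:upper} and \eqref{eq:rank} give
\begin{equation}\label{eq:tied}
W(C,\pi)\ge W(C,o)=\min_{f\in C}U(f)\quad\text{for every }\pi.
\end{equation}
We test this on two-act menus. Label the states $1,\dots,n$ so that the ratios $r_i=\nu_i/\mu_i$ satisfy $r_1\ge\dots\ge r_n>0$, and let $e_i$ be the $i$th unit vector. Take lotteries $p,q$ with $u(p)>u(q)$, and put $\theta=v(p)-v(q)$ and $h=\frac12p+\frac12q$. For $x\in\mathbb{R}^n$ and small $\varepsilon>0$, define
\[
f^x_i=h+\varepsilon\frac{x_i}{\mu_i}(p-q),\qquad B_x=\{f^x,h\}.
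\]
Then $R(f^x,s)-R(h,s)$ has the sign of $\sum_i s_ix_i$, while $U(f^x,s)-U(h,s)=\varepsilon\theta\sum_i r_is_ix_i$. In particular, $B_x$ is tied if $\sum_i x_i=0$. If a signal $s$ satisfies $\sum_i s_ix_i>0\ge\sum_i x_i$, the receiver chooses $f^x$ after $s$ and $h$ after $\one-s$. For the structure $\pi$ with these two columns,
\begin{equation}\label{eq:test}
W(B_x,\pi)=U(h)+\varepsilon\theta\sum_i r_is_ix_i.
\end{equation}

Suppose first that $v$ is not a positive affine transformation of $u$. Then $p,q$ can be chosen with $\theta<0$.\footnote{Normalize $u$ and $v$, as vectors in $\mathbb{R}^X$, to have sum zero and length one. Then $d=u-v$ satisfies $u\cdot d>0>v\cdot d$. Perturb the uniform lottery by small multiples of $d$ and $-d$.} With $x=e_1-e_2$ and $s=e_1$, \eqref{eq:test} gives
\[
W(B_x,\pi)-U(h)=\varepsilon\theta r_1<\min\{0,\varepsilon\theta(r_1-r_2)\}=\min_{f\in B_x}U(f)-U(h),
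\]
contrary to \eqref{eq:tied}. So we may normalize $v=u$, and then $\theta>0$.

We now claim that
\begin{equation}\label{eq:harm}
\text{if } r_i>r_j,\ x_i\le-1,\ x_j\ge1\text{ and }\textstyle\sum_k x_k\le0,\text{ then }V^*(B_x,o)<U(h).
\end{equation}
To see this, choose $\tau\in(r_j/r_i,1)$ and $s=e_j/x_j+\tau e_i/|x_i|$. Then $\sum_k s_kx_k=1-\tau>0$ and $\sum_k r_ks_kx_k=r_j-\tau r_i<0$, so \eqref{eq:test} proves the claim.

If no $n-1$ of the ratios are equal, then $n\ge3$, $r_1>r_{n-1}$ and $r_2>r_n$. Take
\[
x=e_{n-1}-e_1+\frac{r_1-r_{n-1}}{r_2-r_n}\,(e_2-e_n).
\]
Here $\sum_k x_k=\sum_k r_kx_k=0$, so $B_x$ is tied and $U(f^x)=U(h)$. Since $x_1=-1$ and $x_{n-1}\ge1$, \eqref{eq:harm} contradicts \eqref{eq:tied}. Hence $n-1$ of the ratios are equal.

\paragraph{Condition (N).} If $\nu\ne\mu$, then $r_1>r_n$. For $x=e_n-2e_1$ we have $c^o(B_x)=\{h\}$, while \eqref{eq:harm} gives $(h,o)\succ(B_x,o)$. So \eqref{eq:N} fails. If $\nu=\mu$, then $U=R$, and for every $\pi$,
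\[
W(A,\pi)=\sum_{s\in\pi}\max_{f\in A}R(f,s)\ge\max_{f\in A}R(f,\one)=W(A,o).
\]
Thus $V^*(A,o)=W(A,o)$, which is \eqref{eq:N} by \eqref{eq:value}. \qed

\subsection*{Proof of Proposition \ref{prop:narrow}}

Step~1 of the proof of Theorem~\ref{thm:main} and \eqref{eq:flat} do not use Axiom~\ref{ax:mil}, and by \eqref{eq:rank} a menu $A$ is flat exactly when $W(A,\cdot)$ is constant. Fix $\sigma$. It suffices to find, for each $A$, some $\pi_A\in\LL(\sigma)$ with $(A,\sigma)\sim[A,\pi_A]$. The definition of $\LL(\sigma)$ then makes $\pi_A$ a minimizer of $W(A,\cdot)$ on $\LL(\sigma)$, and both conclusions follow as in Step~3 and part~(b).

Suppose $A$ is not flat. Take $\sigma',\sigma''$ from \textit{betweenness}, and lotteries $l',l''$ with $v(l')=W(A,\sigma')$ and $v(l'')=W(A,\sigma'')$. By Step~1 and \textit{lottery invariance}, $(l',\sigma)\succsim(A,\sigma)\succsim(l'',\sigma)$. The two closed sets in Axiom~\ref{ax:br} for these three menus are nonempty and cover $[0,1]$, so some $\alpha$ satisfies
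\[
(A,\sigma)\sim(\alpha l'+(1-\alpha)l'',\sigma)\sim(\alpha l'+(1-\alpha)l'',o).
\]
Let $\pi_A$ consist of the nonzero columns of $\alpha\sigma'$ and $(1-\alpha)\sigma''$. Stacking the two garbling matrices shows that $\pi_A\more\sigma$. Rescaling a signal does not affect the receiver's choices, so $W(A,\pi_A)=v(\alpha l'+(1-\alpha)l'')$ and $(A,\sigma)\sim[A,\pi_A]$. Now $[B,\pi_A]\succsim(B,\sigma)$ holds by the weakened Axiom~\ref{ax:mil} if $B$ is not flat, and by \eqref{eq:flat} if it is. Hence $\pi_A\in\LL(\sigma)$.

If $A$ is flat, any element of $\LL(\sigma)$ serves as $\pi_A$, by \eqref{eq:flat}. We have just found an element unless all menus are flat, in which case $\sigma\in\LL(\sigma)$. \qed

\end{document}
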